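# Instance-Optimal Performance Certificates for Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety certificate states that a multi-task policy performs badly on at most a fraction $\varepsilon$ of unseen tasks. We ask how many rollouts such a certificate needs on a given task distribution when it must remain sound on all others. For every distribution, every notion of a bad task and every kind of side information, the answer is governed by two single-task quantities: the cost of guessing whether a task is bad, and the cost of verifying that it is good. Our bounds match up to a constant factor in the slack of the certificate and one logarithm, which cannot be removed. Tasks and rollouts do not trade off: the optimal number of tasks always suffices. For success probabilities we give a closed formula that is tight up to the same kind of slack factor and a doubly logarithmic factor. One procedure nearly attains it without knowing the distribution.

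## 1 Introduction

A generalist policy is judged by how often it does well on tasks it has never seen. Schnitzer, Jackermeier, Abate and Parker (2026) pose this as a certification problem. They sample tasks, bound the performance on each from rollouts, and combine the bounds into a guarantee for the next task. Their experiments ask how tight the guarantee is and how it depends on the numbers of tasks and rollouts.

Behind these experiments is a question about all possible methods: *how much data does a certificate need?* A worst-case answer says nothing, because tasks lying exactly on the performance threshold can never be certified. The answer must depend on the task distribution. It should also cover methods that allocate rollouts adaptively, inspect whole trajectories or consult a learned critic.

This paper gives such an answer. Let the *slack* $\Delta$ be the difference between the certified and the true risk. Let $C(v)$ be the average number of rollouts needed to classify one task with error $v$. Let $V(v)$ be the corresponding cost of a one-sided test that must be valid on every conceivable task. Certification at confidence $1-\delta$ then costs about

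$$\ln(1/\delta)\left(\frac{V(\Delta)}{\Delta}+\frac1{\Delta^2}\int_\Delta^1C(v)\,dv\right)$$

rollouts (Theorem 1). So only about $1/\Delta$ tasks need a rigorous test. For all other tasks a guess is enough.

The main difficulty is the converse. We show that any certifier, however it interleaves its tasks, can be turned into one verifier and a whole family of classifiers.

For success probabilities, Theorem 2 gives a sharper and explicit formula. Theorem 3 nearly attains it without knowledge of the distribution.

## 2 Related Work

**Multi-task certificates.** Kostas et al. (2021) give guarantees from per-task performances, and Schnitzer, Abate and Parker (2025) from learned finite-state models. Schnitzer et al. (2026) work directly from rollouts. We study their problem but do not use their bound, and we add lower bounds against all certifiers.

**Populations of coins.** The closest work is that of Lee and Valiant (2021). They estimate the fraction $\rho$ of coins with bias above $1/2$ from an optimal $\Theta(\rho\Delta^{-2}\gamma^{-2}\ln(1/\delta))$ flips. This requires a promise that no bias lies within a known distance $\gamma$ of $1/2$. They also optimise over single-coin rules when both populations are known. Lemma 5 below is their reduction to one coin. Our certificates rest on no promise, and our bounds hold for each distribution separately. Wang et al. (2022) prove minimax bounds for quantiles over regularity classes, and Brennan et al. (2020) study conservative estimates without adaptive sampling.

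**Nested simulation.** Our estimator uses multilevel telescoping (Giles, 2008) with randomised levels (Rhee and Glynn, 2015). Under a bounded-density assumption, Giles and Haji-Ali (2019) estimate threshold probabilities to root-mean-square error $\Delta$ at cost $O(\Delta^{-2}\ln^2(1/\Delta))$. Nguyen (2026), building on preprints of Dewasurendra, proves minimax lower bounds for convex functionals by separating resolved from unresolved scales. Appendix C uses the same kind of separation around an arbitrary distribution.

**Betting and predictions.** We test by betting (Waudby-Smith and Ramdas, 2024). Lemma 6 is a quadratic analogue of the duality between e-values and relative entropy (Grünwald et al., 2024). Correcting untrusted predictions is the idea behind prediction-powered inference (Angelopoulos et al., 2023), where some true labels are observed. Here none are. As in instance-optimal identity testing (Valiant and Valiant, 2017), our bounds match up to a constant factor in the accuracy parameter.

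## 3 Background

**Task models.** Fix a policy. A *task model* is a measurable set $\Theta$ of tasks, split into nonempty measurable sets of *good* and *bad* tasks. Write $Y(\theta)=1$ if $\theta$ is bad and $Y(\theta)=0$ otherwise.

Opening a task reveals a descriptor $z(\theta)$, such as its parameters or a critic's prediction. Each rollout returns an independent observation, such as a trajectory, whose law depends on $\theta$. The law may also depend on a query, such as a start state. Descriptors, queries and observations range over countable sets, as in any digital simulator. Only the lower bounds use countability.

**Performance metrics.** In the setting of Schnitzer et al. (2026), a rollout gives a return in $[0,1]$ with mean $J(\theta)$, and a task is bad if $J(\theta)<B$. We call $x=J-B$ its *margin*. In the *binary model*, $\Theta=[0,1]$, rollouts are Bernoulli$(J)$, there is no descriptor, and $0<B<1$.

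**Notation.** We write $\lesssim$ for inequality up to an absolute constant and $\lesssim_B$ if the constant depends on $B$. Throughout, $\varepsilon\le1/4$, $\delta\le1/16$ and $\Lambda=\ln(1/\delta)$.

## 4 Problem Setting

The *risk* $\rho(\mathcal D)$ of a task distribution is its mass on bad tasks. A *certifier* opens i.i.d. tasks and rolls out opened tasks in any adaptive, randomised order. It may then issue the certificate "$\rho\le\varepsilon$".

**Definition (Cost of a certificate).** A certifier is *sound* if it issues the certificate with probability at most $\delta$ under every distribution on $\Theta$ of risk above $\varepsilon$. It *succeeds* on $\mathcal D$ if it issues the certificate with probability at least $1/2$ under $\mathcal D$. Let $N^*(\mathcal D)$ be the infimum of the expected number of rollouts under $\mathcal D$, over sound certifiers that succeed on $\mathcal D$.

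The infimum includes certifiers designed for $\mathcal D$ alone. Unless stated otherwise, $\rho=\rho(\mathcal D)$ and $\Delta=\varepsilon-\rho>0$.

A *test* examines one task, using a bounded number of adaptive rollouts. It outputs $0$ (accept) or $1$ (reject). Its *cost* is its expected number of rollouts when $\theta\sim\mathcal D$.

**Definition (Single-task curves).**

- $C(v)$ is the infimum cost of a test whose *error* $\Pr[\text{output}\ne Y]$ under $\mathcal D$ is at most $v$.
- A *verifier* is a test that rejects every bad task in $\Theta$ with probability at least $1/2$. $V(v)$ is the infimum cost of a verifier whose *miss probability* $\Pr[\text{good and rejected}]$ under $\mathcal D$ is at most $v$.

Both curves are nonincreasing and may be infinite. Also $C(v)=0$ for $v\ge\rho$.

### 4.1 Illustrative Example

Take $B=1/2$. Suppose a fraction $10\varepsilon$ of tasks has $J=1/2+\gamma$ and the others have $J=1$. Bounding each task from an equal number of rollouts takes roughly $1/\varepsilon$ tasks with $\gamma^{-2}$ rollouts each. The true cost turns out to be the sum $1/\varepsilon+\gamma^{-2}$, up to logarithms, rather than the product.

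Now suppose a fifth of the tasks has $J=1/2-\gamma$ and the others have $J=1/2+\gamma$. The cost becomes $\Delta^{-2}\gamma^{-2}$. If a critic happens to label every task correctly, it falls to $\Delta^{-1}\gamma^{-2}$, even though the certifier may not trust the critic.

## 5 The Cost of a Certificate

### 5.1 Arbitrary Task Models

Define
$$H(\Delta)=\frac{V(\Delta)}\Delta+\frac1{\Delta^2}\int_\Delta^1C(v)\,dv .$$

**Theorem 1 (Reduction to one task).** For every task model and every $\mathcal D$ with $\rho<\varepsilon$:

(a) Every sound certifier that succeeds on $\mathcal D$ opens $\gtrsim\Lambda\varepsilon/\Delta^2$ tasks in expectation, and
$$N^*(\mathcal D)\gtrsim\Lambda\,H(13\Delta).$$

(b) Conversely,
$$N^*(\mathcal D)\lesssim\Lambda\left[\frac{V(\Delta/40)}\Delta+\frac1{\Delta^2}\Big(\int_{\Delta/40}^{\varepsilon}\sqrt{C(v)/v}\,dv\Big)^2\right]\lesssim\Lambda\,\ln\!\Big(\frac{40\varepsilon}\Delta\Big)H(\Delta/40).$$
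This holds even if certifiers must open only $O(\Lambda\varepsilon/\Delta^2)$ tasks and certify with probability $1-\delta$.

*Proof sketch.* Both directions pass through a single-task *score* whose mean is at least $Y(\theta)$ on every task. For (b), we telescope classifiers of increasing accuracy and occasionally audit the last one with a verifier. The audit makes the score conservative on all tasks, whatever the classifiers do. For (a), a minimax argument extracts such a score from an arbitrary certifier, with controlled bias, variance and range. Betting on repeated copies of it gives a verifier, and medians of means give classifiers. Full proofs are in Appendices A and B. ∎

The logarithm depends only on the *relative* slack. It is a constant when the certified risk exceeds the true risk by a fixed factor.

### 5.2 Success Probabilities

Define the margin quantiles on the good and the bad side:
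$$g(v)=\min\{h\ge0:\mathcal D(0\le x\le h)\ge v\},\qquad b(v)=\min\{h\ge0:\mathcal D(-h\le x<0)\ge v\},$$
with $\min\emptyset=\infty$. Put
$$h(v)=\max\{g(v),b(v)\},\qquad M(r)=\mathbb E\max\{|x|,r\}^{-2},$$
so that $M(\infty)=0$. Roughly, $M(r)$ is the average cost of resolving margins down to scale $r$. Let

$$K(\Delta)=\frac{M(g(\Delta))}{\Delta}+\frac1{\Delta^2}\left(\int_\Delta^1\sqrt{\frac{M(h(v))}{v}}\,dv\right)^2 .$$

This function is nonincreasing. Below, $A$ denotes a sufficiently large absolute constant.

**Theorem 2 (Explicit cost).** In the binary model, for every $\mathcal D$ with $\rho<\varepsilon$,
$$\Lambda\,K(8\Delta)\ \lesssim_B\ N^*(\mathcal D)\ \lesssim\ \Lambda\,K(\Delta/A)\,\ln\ln K(\Delta/A).$$

*Proof sketch.* For the lower bound, we move mass across the threshold at all scales at once. A single random clock bounds both the information a stopping rule gains and the price it pays (Appendix C). For the upper bound, we build tests from the quantiles $g$ and $b$ (Appendix D). ∎

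### 5.3 Certifying Without Knowing the Distribution

The upper bounds so far use $\mathcal D$ to choose their tests. For threshold problems, a small pilot study can replace this knowledge.

**Theorem 3 (One procedure for all distributions).** For returns in $[0,1]$, there is a certifier with inputs $(B,\varepsilon,\delta,\Delta,N)$, where $0<\Delta\le\varepsilon$ and $N\ge16$, with the following properties. It is sound, uses at most $N$ rollouts, and opens $O(\Lambda\varepsilon/\Delta^2)$ tasks. It succeeds on every $\mathcal D$ with $\Delta\le\varepsilon-\rho\le2\Delta$ and
$$N\ge A\,K(\Delta/A)\,(\Lambda\ln\ln N+\ln N).$$

*Proof sketch.* The tests need the quantiles only up to constant factors, and $O(1/\Delta)$ pilot tasks provide them. A poor pilot can prevent success but cannot affect soundness. See Appendix D.3. ∎

To remove the input $\Delta$, try $\Delta=2^{-j}\varepsilon$ with a share $1/(2j^2)$ of both $N$ and $\delta$. This costs a factor polylogarithmic in $\varepsilon/\Delta$.

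## 6 Consequences

**Separated tasks.** If $|x|\ge\gamma$ almost surely, then $K(\Delta/A)\lesssim\varepsilon\Delta^{-2}\gamma^{-2}$. Up to the logarithms in Theorem 3, the rate of Lee and Valiant is thus achieved by a certifier that does not know $\gamma$ and stays sound when there is no gap.

**A phase diagram.** Fix $\mathcal D$. Suppose the good and bad masses within distance $r$ of the threshold are of orders $r^\alpha$ and $r^\beta$, with $\alpha,\beta>0$. Then $g(v)\asymp v^{1/\alpha}$ and $h(v)\asymp v^{1/\max(\alpha,\beta)}$. Moreover $M(r)\asymp r^{\min(\alpha,\beta)-2}$ if that exponent is negative, and $M$ is at most logarithmic otherwise. As $\Delta\to0$:

| Regime | Order of $K(\Delta)$ |
|---|---|
| $\alpha\ge1$ and $\alpha+\beta>2$ | $\Delta^{-2}$ |
| $\alpha\ge1$ and $\alpha+\beta=2$ | $\Delta^{-2}\ln^2(1/\Delta)$ |
| $\alpha<1$ or $\alpha+\beta<2$ | $\Delta^{-1-(2-\min(\alpha,\beta))/\alpha}$ |

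The two sides play different roles. For $\alpha\ge2$, crowding of bad tasks below the threshold never worsens the order. For $\alpha=\beta=1$, bounding each task from an equal number of rollouts takes roughly $\Delta^{-4}$ rollouts in total.

**The logarithm in Theorem 1 is needed.** For $\alpha=\beta=1$, Lemma 7 gives $H(\Delta)=O(\Delta^{-2}\ln(1/\Delta)\ln\ln(1/\Delta))$. Theorem 2 gives $N^*=\Omega(\Lambda\Delta^{-2}\ln^2(1/\Delta))$.

**Untrusted critics.** Suppose that under $\mathcal D$ the descriptor equals $Y$ and $|x|\ge\gamma$, although neither need hold on the rest of $\Theta$. Then $C\equiv0$.

For the verifier, reject if the critic says "bad". Otherwise accept once $\sum_{i\le t}(4\gamma(X_i-B)-2\gamma^2)\ge\ln2$, where the $X_i$ are the returns, and reject at a distant cap. Hoeffding's lemma and Ville's inequality make this a verifier. Wald's identity gives $V(v)\lesssim\gamma^{-2}$ for every $v>0$. Hence $N^*\lesssim\Lambda\Delta^{-1}\gamma^{-2}$, as claimed in Section 4.1.

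## 7 Conclusion

The cost of certifying a multi-task policy reduces to two single-task curves on every task distribution. For success probabilities it has a closed form, which one procedure nearly attains.

The results have limits. The constants are large and we report no experiments. The lower constant in Theorem 2 depends on $B$, and a doubly logarithmic gap remains there. With general side information, efficiency depends on being given good tests, although soundness needs only a valid verifier.

## Appendix A. Proof of Theorem 1(b)

Let $0<\Delta\le\varepsilon$ and $v_k=2^{-k}\varepsilon$. Let $m$ be least with $v_m\le\Delta/10$, so that $v_m>\Delta/20$.

**Proposition 4.** Take tests $T_1,\dots,T_m$, a verifier $T_*$, and numbers $0<c_1\le\dots\le c_m$. Put $S=\sum_k\sqrt{v_kc_k}$. These define a sound certifier that opens $n=\lceil1296\,\varepsilon\Lambda/\Delta^2\rceil$ tasks.

Suppose moreover that, under $\mathcal D$:

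- $\rho\le\varepsilon-\Delta$;
- each $T_k$ has error at most $v_k$ and cost at most $c_k$;
- $T_*$ has miss probability at most $v_m$ and cost at most $c_*$.

Then it certifies with probability at least $1-\delta$, using $\lesssim\Lambda(c_*/\Delta+S^2/\Delta^2)$ expected rollouts.

*Proof.* Let $T_0\equiv0$. Put
$$\pi_k=\min\{1,\,S\sqrt{v_k/c_k}/\varepsilon\},\qquad\pi_*=2^{-m}.$$
Since $S\ge\sqrt{v_kc_k}$, we have $\pi_k\ge2^{-k}$. On each task, draw independent Bernoulli variables $I_k,I_*$ with these means, and compute
$$Z=\sum_{k=1}^m\frac{I_k}{\pi_k}(T_k-T_{k-1})+\frac{2I_*}{\pi_*}(1-T_m)T_* .$$
Every occurrence of a test is an independent run, made only if its indicator is $1$. Then $|Z|\le2^{m+2}\le80\varepsilon/\Delta$.

Put $U=\varepsilon-Z$ and $\lambda=\Delta/(162\varepsilon)$, so that $|\lambda U|\le1/2$. Certify if $\prod_{i\le n}(1+\lambda U_i)\ge1/\delta$.

*Soundness.* Let $y=\Pr_\theta[T_m=1]$. By telescoping,
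$$\mu(\theta):=\mathbb E_\theta Z=y+2(1-y)\Pr\nolimits_\theta[T_*=1]\in[Y(\theta),2].$$
If the risk exceeds $\varepsilon$, the product therefore has mean at most $1$, and Markov's inequality applies.

*Success.* Under $\mathcal D$, the last term has $\Pr[T_m=0,T_*=1]\le2v_m$. Hence
$$\mathbb EZ\le\rho+5v_m\le\varepsilon-\Delta/2,\qquad\mathbb E\mu^2\le2\varepsilon.$$
The terms of $Z$ are independent given $\theta$, and $\Pr[T_k\ne T_{k-1}]\le3v_k$. So
$$\mathbb E\operatorname{Var}_\theta Z\le\sum_k3v_k\Big(1+\frac\varepsilon S\sqrt{c_k/v_k}\Big)+\frac{8v_m}{\pi_*}\le14\varepsilon .$$
Thus $\mathbb EU\ge\Delta/2$ and $\mathbb EU^2\le17\varepsilon$. Since $1/(1+u)\le1-u+2u^2$ for $|u|\le1/2$,
$$\mathbb E(1+\lambda U)^{-1}\le1-\lambda\Delta/4.$$
Markov's inequality bounds the probability of not certifying by $\delta^{-1}e^{-n\lambda\Delta/4}\le\delta$.

*Cost.* One task costs at most $\sum_k2\pi_kc_k+\pi_*(c_m+c_*)\le(3S^2+\Delta c_*)/\varepsilon$. ∎

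For Theorem 1(b), choose tests whose costs approach $C(v_k)$ and $V(v_m)$. By monotonicity,
$$\sqrt{v_kC(v_k)}\le2\int_{v_k/2}^{v_k}\sqrt{C(v)/v}\,dv,$$
which gives the first inequality. The second is Cauchy–Schwarz. ∎

## Appendix B. Proof of Theorem 1(a)

Fix a sound certifier that succeeds on $\mathcal D$. Abort it after a large fixed number of operations. It stays sound, uses no more resources, and certifies under $\mathcal D$ with probability at least $0.45$. Let $n$ and $N$ be its expected numbers of tasks and rollouts under $\mathcal D$. Soundness forces $n>0$.

### B.1 From many tasks to one

**Lemma 5.** There is a bounded single-task sampling rule of cost $c=N/n$ with the following property. Let $Q_{\mathcal G}$ be the law of its transcript when $\theta\sim\mathcal G$. Then
$$\mathrm{KL}(Q_{\mathcal D}\|Q_{\mathcal G})\ge\kappa:=\frac{\Lambda}{5n}\qquad\text{whenever }\rho(\mathcal G)>\varepsilon.$$

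*Proof.* A transcript $\omega$ lists a descriptor, queries and observations. Let $p_{\mathcal G}(\omega)$ be the probability of its descriptor and observations, given its queries.

Given the certifier's random seed, the likelihood ratio of its full record is $\prod_ip_{\mathcal D}(\omega_i)/p_{\mathcal G}(\omega_i)$, taken over the opened tasks. Data processing on the event of certifying gives
$$\sum_i\mathbb E_{\mathcal D}\Big[\mathbf 1\{i\text{ opened}\}\ln\frac{p_{\mathcal D}(\omega_i)}{p_{\mathcal G}(\omega_i)}\Big]\ge0.45\Lambda-\ln2\ge\Lambda/5 .$$

The rule picks $i$ with probability $\Pr_{\mathcal D}[i\text{ opened}]/n$. It simulates the certifier conditionally on opening task $i$, an event independent of that task. The given task is placed in position $i$, and all others are simulated from $\mathcal D$.

This rule has cost $N/n$. Also $Q_{\mathcal G}(\omega)$ equals $p_{\mathcal G}(\omega)$ times a factor not depending on $\mathcal G$. So the displayed sum equals $n\,\mathrm{KL}(Q_{\mathcal D}\|Q_{\mathcal G})$. ∎

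### B.2 Extracting a score

**Lemma 6.** There are a function $Z$ of this transcript and a number $s\in[1/2,\,10\Delta n/\Lambda]$ such that, with $\mu(\theta)=\mathbb E_\theta Z$,
$$\mu\ge Y\text{ on all of }\Theta,\qquad\mathbb E_{\mathcal D}(\mu-Y)\le2\Delta,\qquad\operatorname{Var}_{\mathcal D}Z\le4\Delta s,\qquad|Z|\le2s .$$

*Proof.* For functions $f$ from transcripts to $[-1,1]$, and distributions $\mathcal G$ of risk above $\rho+2\Delta$, put
$$\Phi(f,\mathcal G)=Q_{\mathcal G}f-Q_{\mathcal D}f-\tfrac12Q_{\mathcal D}f^2 .$$
The mixture $(\mathcal D+\mathcal G)/2$ has risk above $\varepsilon$. Lemma 5 and $\mathrm{KL}\le\chi^2$ give
$$\kappa\le\frac12\sum_\omega\frac{(Q_{\mathcal G}-Q_{\mathcal D})^2}{Q_{\mathcal G}+Q_{\mathcal D}}\le\Phi\Big(\frac{Q_{\mathcal G}-Q_{\mathcal D}}{Q_{\mathcal G}+Q_{\mathcal D}},\,\mathcal G\Big),$$
with $0/0=0$.

Fan's (1953) minimax theorem gives $\max_f\inf_{\mathcal G}\Phi=\inf_{\mathcal G}\max_f\Phi$ whenever $\Phi$ is concave and continuous in $f$ on a compact convex set, and convex in $\mathcal G$ on a convex set. It applies in the product topology, by countability and dominated convergence. So one $f$ satisfies $\Phi(f,\mathcal G)\ge\kappa$ for all these $\mathcal G$.

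Let $a_1$ and $a_0$ be the infima of $\mathbb E_\theta f$ over bad and good tasks, and put $r(\theta)=\mathbb E_\theta f-a_{Y(\theta)}\ge0$. Take two-point distributions $\mathcal G$ that approach these infima, with risk decreasing to $\rho+2\Delta\le1/2$. This gives
$$2\Delta(a_1-a_0)\ge\kappa+\tfrac12Q_{\mathcal D}f^2+\mathbb E_{\mathcal D}r .$$
Set $s=1/(a_1-a_0)\ge1/2$ and $Z=s(f-a_0)$. Then $|Z|\le2s$ and $\mu-Y=sr$. Each of the three terms on the right is at most $2\Delta/s$, which yields the remaining claims. ∎

Write $\sigma_\theta^2=\operatorname{Var}_\theta Z$. Call a task *exceptional* if it is good and $\mu>1/4$. By Lemma 6,
$$\mathbb E\sigma_\theta^2\le4\Delta s,\qquad\mathcal D(\text{exceptional})\le8\Delta,\qquad cs\le10\Delta N/\Lambda.\tag{1}$$

### B.3 The number of tasks

We have $\mathbb EZ\le1/2$, while $\mu\ge1$ on bad tasks. So $\rho/4\le\operatorname{Var}Z\le4\Delta s$. Together with $s\ge1/2$, this gives $\varepsilon\le18\Delta s$. Hence $n\ge\Lambda\varepsilon/(180\Delta^2)$.

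### B.4 A verifier

Compute $q=\lceil96s\rceil$ independent copies of $Z$ on the same task. Put $\lambda=1/(24s)$, so that $\lambda|1-Z_i|\le1/6$. Accept if $\prod_i(1+\lambda(1-Z_i))\ge2$. On a bad task the product has mean at most $1$, so this is a verifier.

Consider a good task that is not exceptional. By Chebyshev's and Markov's inequalities, both
$$\sum_i(Z_i-\mu)\le q/4\qquad\text{and}\qquad\sum_i(Z_i-\mu)^2\le qs$$
hold except with probability $16\sigma_\theta^2/q+\sigma_\theta^2/s\le7\sigma_\theta^2/(6s)$.

When they hold, $\sum_i(1-Z_i)\ge q/2$ and $\sum_i(1-Z_i)^2\le6qs$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the logarithm of the product is at least $q/(96s)\ge1$. The task is then accepted.

By (1), the miss probability is at most $13\Delta$. Therefore
$$V(13\Delta)\le qc\lesssim\Delta N/\Lambda.$$

### B.5 Classifiers

For $j\ge0$, form three independent means of $2^j$ copies of $Z$, and reject if their median exceeds $1/2$. This costs $3\cdot2^jc$.

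On a task that is not exceptional, an error requires two of the means to deviate from $\mu$ by at least $1/4$. So the error is at most $8\Delta+e_j$, where
$$e_j=3\,\mathbb E\min\{1,16\sigma_\theta^22^{-j}\}^2$$
decreases to $0$. For every $u\ge0$ we have $\sum_j2^j\min\{1,u2^{-j}\}^2\le4u$. Hence $\sum_j2^je_j\le768\Delta s$.

For $w>0$, use the least $j$ with $e_j\le w$. This shows
$$C(8\Delta+w)\le3c\Big(1+\sum_j2^j\mathbf 1\{e_j>w\}\Big).$$
Since $C$ vanishes beyond $\rho\le16\Delta s$, integration and (1) give
$$\int_{8\Delta}^1C(v)\,dv\le3c\,(\rho+768\Delta s)\lesssim\Delta^2N/\Lambda .$$
Together with B.3 and B.4, this proves Theorem 1(a). ∎

## Appendix C. Proof of the Lower Bound in Theorem 2

Take the rule of Lemma 5, with bounded stopping time $\tau$ and cost $c=N/n$. If some $\mathcal G$ of risk above $\varepsilon$ has $\mathrm{KL}(Q_{\mathcal D}\|Q_{\mathcal G})\le ac$, then $N\ge\Lambda/(5a)$. We construct one such $\mathcal G$ for each term of $K$.

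### C.1 A clock

Let $\Pr_x$ refer to a task of margin $x$, and put $p=\min\{B,1-B\}$. For outcomes $X_i$, define
$$\xi_i=\frac{X_i-B}{B(1-B)},\qquad W_t=\sum_{i\le t}\xi_i,\qquad R_t=16\Big(\frac t{p^2}+\max_{u\le t}W_u^2\Big).$$
Then $|\xi_i|\le1/p$. The likelihood ratio of $\Pr_x$ to $\Pr_0$ is $L_t(x)=\prod_{i\le t}(1+x\xi_i)$.

Write $R=R_\tau$, $L=L_\tau$ and $\varphi(r)=\mathbb E_{\mathcal D}\min\{x^{-2},r\}$. The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$. So for $h>0$,
$$\varphi(r)\ge M(h)\min\{1,h^2r\}.\tag{2}$$

Suppose $\zeta=|x|\sqrt{R_t}\le1$. Then $|xW_t|\le\zeta/4$ and $\sum_{i\le t}(x\xi_i)^2\le\zeta^2/16$, so $|\ln L_t(x)|\le5\zeta/16$. Therefore
$$|L_t(x)-1|\le\tfrac12|x|\sqrt{R_t}\qquad\text{if }x^2R_t\le1.\tag{3}$$

One step multiplies $L_t$ by at most $1/p$. Changing measure at the first time that $h^2R_t>1$ thus gives
$$\Pr\nolimits_x[h^2R>1]\le\frac2p\Pr\nolimits_0[h^2R>1]\qquad\text{for }|x|\le h.\tag{4}$$

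Now let $\sigma$ be the minimum of $\tau$ and the first time that $x^2R_t>1$. By (3),
$$\mathbb E_x\tau=\sum_{t\ge0}\mathbb E_0[L_t(x);\tau>t]\ge\tfrac12\mathbb E_0\sigma.$$
Doob's $L^2$ inequality gives $\mathbb E_0R_\sigma\le80\,\mathbb E_0\sigma/p^2$, and $R_\sigma\ge\min\{R,x^{-2}\}$. Averaging over $x\sim\mathcal D$,
$$\mathbb E_0\varphi(R)\le160\,c/p^2.\tag{5}$$

### C.2 The first term

Let $h=g(8\Delta)$, which we may assume finite. There is a probability measure $\nu$ on margins in $[0,h]$ with $8\Delta\nu\le\mathcal D$. Let $\mathcal G$ remove $4\Delta\nu$ from $\mathcal D$ and place that mass at a margin $x'<0$. Its risk is $\rho+4\Delta>\varepsilon$.

There are finitely many transcripts, so we may let $x'\uparrow0$ in the divergence. Put $\bar L=\int L\,d\nu$. Convexity and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(Q_{\mathcal D}\|Q_{\mathcal G})\le4\Delta\,\mathbb E_0\frac{(\bar L-1)^2}{\bar L+1}\lesssim_B\Delta\,\mathbb E_0\min\{1,h^2R\}.$$
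The second step uses (3) when $h^2R\le1$. Otherwise it bounds the fraction by $\bar L+1$ and uses (4).

If $h=0$, the divergence vanishes, so no sound certifier succeeds. Otherwise (2) and (5) bound it by $\lesssim_B\Delta c/M(h)$. Hence $N\gtrsim_B\Lambda M(g(8\Delta))/\Delta$.

### C.3 The second term

Put $u_k=2^{k+2}\Delta$, $h_k=h(2u_k)$ and $M_k=M(h_k)$, for those $k\ge0$ with $h_k<\infty$. If there are none, the second term of $K(8\Delta)$ is zero. Each $h_k$ is positive, because $b>0$.

On each side of the threshold, order the mass of $\mathcal D$ by $|x|$. Let $\mathcal D_k^+$ and $\mathcal D_k^-$ be the good and bad parts lying between cumulative masses $u_k$ and $2u_k$, splitting atoms if needed. Each has mass $u_k$ and lives on $|x|\le h_k$. Their total is at most $\mathcal D$.

From each nonempty class $\{k:4^j\le M_k<4^{j+1}\}$, keep the largest index. Call the kept set $\mathcal I$. Because $u_k$ is geometric,
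$$\Sigma:=\sum_{k\in\mathcal I}\sqrt{u_kM_k}\ \ge\ \frac17\sum_k\sqrt{u_kM_k}\ \gtrsim\ \int_{8\Delta}^1\sqrt{M(h(v))/v}\,dv .$$
Because kept indices lie in different classes, (2) gives
$$\sum_{k\in\mathcal I:\ h_k^2r>1}M_k\le3\varphi(r).\tag{6}$$

Set $\eta=2\Delta/\Sigma$ and $\vartheta_k=\eta\sqrt{M_k/u_k}$, and define
$$\mathcal G=\mathcal D+\sum_{k\in\mathcal I}\vartheta_k(\mathcal D_k^--\mathcal D_k^+).$$
Since $\sum_k\vartheta_ku_k=2\Delta$ and $u_k\ge4\Delta$, each $\vartheta_k\le1/2$. So $\mathcal G$ is a distribution of risk $\rho+2\Delta$, and $\mathcal G\ge\mathcal D/2$. By $\mathrm{KL}\le\chi^2$,
$$\mathrm{KL}(Q_{\mathcal D}\|Q_{\mathcal G})\le4\,\mathbb E_0\frac{F_1^2+F_2^2}{\int L\,d\mathcal D}.$$
Here $F_1$ is the sum of $\vartheta_k\int L\,d(\mathcal D_k^--\mathcal D_k^+)$ over $k\in\mathcal I$ with $h_k^2R>1$, and $F_2$ is the sum over the other $k\in\mathcal I$.

*Resolved scales.* By Cauchy–Schwarz, (4) and (6),
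$$\mathbb E_0\frac{F_1^2}{\int L\,d\mathcal D}\le\sum_{k\in\mathcal I}\vartheta_k^2\int\Pr\nolimits_x[h_k^2R>1]\,d(\mathcal D_k^++\mathcal D_k^-)\le\frac{12}p\,\eta^2\,\mathbb E_0\varphi(R).$$

*Unresolved scales.* The two parts at scale $k$ have equal mass, so $L$ may be replaced by $L-1$. By (3) and (2), the $k$-th term of $F_2$ has size at most
$$\vartheta_ku_kh_k\sqrt R\le\eta\sqrt{u_k\varphi(R)}.$$
Let $u_*$ be the largest $u_k$ occurring in $F_2$. Then $|F_2|\le4\eta\sqrt{u_*\varphi(R)}$. Applying (3) to the two parts of mass $u_*$ gives $\int L\,d\mathcal D\ge u_*$. Hence $F_2^2/\int L\,d\mathcal D\le16\eta^2\varphi(R)$.

By (5), the divergence is $\lesssim_B\eta^2c$. So $N\gtrsim_B\Lambda\Sigma^2/\Delta^2$. ∎

## Appendix D. Proofs of the Upper Bounds in Theorems 2 and 3

Returns now take arbitrary values in $[0,1]$, and $\Delta\le\varepsilon-\rho\le2\Delta$. Keep $v_k$ and $m$ from Appendix A. Put
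$$w_0=v_m/64,\qquad h_*=g(w_0),\qquad K=K(w_0/2)\le K(\Delta/2560).$$
We may assume $K<\infty$, so $0<h_*\le1$. Since $M\ge1$ on $[0,1]$ and $h(v)\le1$ for $v\le\rho$, we have
$$\varepsilon/\Delta^2\lesssim K.\tag{7}$$

### D.1 Tests from approximate quantiles

Given $N\ge16$, call the powers of two up to $N$ *checkpoints*. There are at most $e^\ell$ of them, where $\ell=\ln(2+\log_2N)\ge1$.

Let $\hat g,\hat b$ be nondecreasing functions from $\mathcal U=\{2^{j+3}w_0:j\ge0\}$ to $[0,\infty]$. Call them *accurate* if, for all $u\in\mathcal U$,
$$\tfrac12g(u/8)\le\hat g(u)\le g(u),\qquad\tfrac12\big(b(u/8)-h_*\big)\le\hat b(u)\le b(u).\tag{8}$$

For $u\in\mathcal U$, write $\hat g_i=\hat g(2^iu)$ and $\hat b_i=\hat b(2^iu)$. At checkpoint $t$, the *level-$u$ classifier* computes the empirical margin $\hat x$ and the radii $r_i=\sqrt{(\ell+i)/t}$.

- It accepts if $\hat x>r_i-\hat b_i$ for all $i\ge0$.
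- Otherwise, it rejects if $\hat x<\hat g_i-r_i$ for all $i\ge0$.
- Otherwise, it continues, or rejects if this is the last checkpoint.

The *level-$u$ verifier* is the same test with $\hat b_0=0$ and $\hat b_i=\infty$ for $i\ge1$.

By Hoeffding's inequality, the probability that $\hat x-x>r_i$ at some checkpoint is at most $e^{-\ell-2i}$, and likewise for $x-\hat x$. So the verifier accepts any bad task with probability at most $1/e$, whether or not (8) holds.

**Lemma 7.** Assume (8), $u\le\varepsilon$ and $N\ge A\ell K$. Put
$$\Gamma(u)=1+\sum_{i\ge0}(1+i)\,M\big(h(2^iu/8)\big).$$
The classifier has error at most $8u$ and cost $\lesssim\ell\,\Gamma(u)$. It stops by a time $\bar t$, computable from $\hat g,\hat b$, with $u\bar t\lesssim\ell\,\Gamma(u)$. The verifier has miss probability at most $4u$ and cost $\lesssim\ell\,(\Gamma(u)+M(g(u/8)))$.

*Proof.* Put $w=u/8$, $g_i=g(2^iw)$, $b_i=b(2^iw)$ and $M_i=M(\max\{g_i,b_i\})$. By (8),
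$$g_i\le2\hat g_i,\qquad b_i\le2\hat b_i+g_0.\tag{9}$$
If $b_k$ is finite, a mass of at least $2^kw$ has $|x|\le b_k$. The same holds for $g_k$. Hence, for $i\le k$,
$$2^kw\,(g_i+b_k)^{-2}\le M_i,\qquad2^kw\,(g_k+b_i)^{-2}\le M_i,\qquad2^kw\,g_k^{-2}\le M(g_0).\tag{10}$$

*Maximal length.* Let $\bar t$ be the least power of two at which $r_i+r_j<\hat g_i+\hat b_j$ for all $i,j$. At that time one of the first two rules must apply.

By (9), $\hat g_i+\hat b_j\ge(g_i+b_j)/4$. So (10) gives $w\bar t\lesssim w+\ell M_0$. For the verifier, it gives $w\bar t\lesssim\ell M(g_0)$. In both cases $\bar t\lesssim\ell K$. Thus $\bar t\le N$, and the forced rejection never occurs.

*Errors.* Bad tasks with $|x|<\hat b_0$ have mass at most $u$. Those with $\hat b_i\le|x|<\hat b_{i+1}$ have mass at most $2^{i+1}u$, and are accepted only if $\hat x-x>r_i$ at some checkpoint. The wrongly accepted mass is thus at most
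$$u+\sum_i2^{i+1}ue^{-2i}\le4u.$$
The same argument bounds the wrongly rejected mass of both tests.

*Cost of the classifier.* Tasks with $-b_0<x<g_0$ have mass at most $2w$ and contribute at most $2w\bar t$.

For $x\ge g_0$, put $t_x=\max_k4(\ell+k)/(x+\hat b_k)^2$. If $t_x=0$, the test stops at once. Otherwise, at a checkpoint $t>t_x$, failure to accept implies $\hat x<x-(x+\hat b_0)/2$. This has probability at most $e^{-2t/t_x}$. So, using (9), the expected length is
$$\lesssim1+t_x\lesssim1+\sum_k(\ell+k)(x+b_k)^{-2}.$$
Split the range into $x\ge g_k$ and the intervals $[g_i,g_{i+1})$ for $i<k$. The $i$-th interval has mass at most $2^{i+1}w$. By (10),
$$\mathbb E[(x+b_k)^{-2};\,x\ge g_0]\le M_k+\sum_{i<k}2^{i+1-k}M_i .$$
Summing over $k$ gives a contribution $\lesssim1+\sum_i(\ell+i)M_i\le\ell\,\Gamma(u)$. Tasks with $x\le-b_0$ are handled symmetrically.

*Cost of the verifier.* Tasks with $x\ge g_0$ take expected time $\lesssim\ell/x^2$. The other two groups are bounded as for the classifier, using the verifier's $\bar t$. ∎

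### D.2 The upper bound in Theorem 2

Let $T_k$ be the classifier of level $v_k/8$, and let $T_*$ be the verifier of level $v_m/8$. They meet the error conditions of Proposition 4.

Use subadditivity of the square root, the bound $\sum_i\sqrt{1+i}\,2^{-i/2}<\infty$, and (7):
$$\sum_k\sqrt{v_k\Gamma(v_k/8)}\ \lesssim\ \sqrt\varepsilon+\sum_{j\ge0}\sqrt{2^jw_0\,M(h(2^jw_0))}\ \lesssim\ \Delta\sqrt K .\tag{11}$$
Suppose the $c_k$ are nondecreasing cost bounds with $c_k\lesssim\ell\,\Gamma(v_k/8)$. Then $S^2/\Delta^2\lesssim\ell K$. By (11) and Lemma 7, also $c_*/\Delta\lesssim\ell K$. So Proposition 4 uses $\lesssim\Lambda\ell K$ expected rollouts.

For Theorem 2, take the exact quantiles, which satisfy (8). Let $N$ be a large constant times $K^2$, so that $\ell\lesssim\ln\ln K$. ∎

### D.3 Proof of Theorem 3

The procedure has three phases, each with a budget of $N/3$ rollouts. Let $n_0=\lceil A_0/w_0\rceil$, where $A_0$ is a large absolute constant fixed before $A$.

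**Phase 1: quantiles.** Open $n_0$ tasks. In round $t=1,2,4,\dots$, bring each unresolved task up to $t$ rollouts. A task becomes *resolved* when $|\hat x|\ge3\sqrt{2\ln N/t}$. Its entry $2|\hat x|/3$ then goes on a positive or a negative list, according to the sign of $\hat x$.

Stop when all tasks are resolved or the next round would exceed the budget. Put each unresolved task on the negative list with entry $0$. Let $\hat g(u)$ and $\hat b(u)$ be the $\lceil n_0u/2\rceil$-th smallest entries of the two lists, or $\infty$ if a list is too short.

**Phase 2: costs.** Build the tests of D.2 and run each $T_k$ on $n_0$ fresh tasks. Let $\hat c_k$ be twice its average length plus $(v_k/8)\min\{\bar t,N\}$. Put $c_k=\max_{j\le k}\hat c_j$.

**Phase 3: certificate.** Run Proposition 4 on fresh tasks.

If Phase 2 or 3 exhausts its budget, no certificate is issued.

*Soundness and resources.* The verifier is valid whatever the first two phases return, so the procedure is sound. It opens $(m+1)n_0+n\lesssim\Lambda\varepsilon/\Delta^2$ tasks.

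*Phase 1 resolves the relevant tasks.* By (7), $n_0\le N$. By Hoeffding's inequality, with probability at least $0.99$, all pilot tasks satisfy $|\hat x-x|\le\sqrt{2\ln N/t}$ at all checkpoints. On this event, each resolved task is on the correct list, with an entry in $[|x|/2,|x|]$. Also, a task is resolved once $t\ge32\ln N/x^2$.

Resolving all tasks with $|x|\ge h_*$ therefore takes at most $64\ln N\sum\max\{|x|,h_*\}^{-2}$ rollouts, summed over the pilot tasks. This bound has mean $64n_0M(h_*)\ln N\lesssim K\ln N$. For large $A$, it fits the budget with probability at least $0.95$.

*Phase 1 is accurate.* For $u\in\mathcal U$, consider
$$E_1=\{h_*\le x\le g(u)\},\qquad E_2=\{-b(u)\le x<0\},\qquad E_3=\{-b(u/8)<x<g(u/8)\}.$$
The sets $E_1$ and $E_2$ have mass at least $7u/8$ whenever the respective quantile is finite. The set $E_3$ has mass at most $u/4$.

By multiplicative Chernoff bounds, except with probability $3e^{-n_0u/20}$, each such $E_1,E_2$ contains at least $n_0u/2$ pilot tasks and $E_3$ contains fewer. For large $A_0$, these failure probabilities sum over $\mathcal U$ to at most $0.05$.

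The counts in $E_1$ and $E_2$ give the upper bounds in (8). Every entry below $g(u/8)/2$ on the positive list comes from $E_3$, which gives the lower bound on $\hat g$. The lower bound on $\hat b$ is trivial if $b(u/8)\le h_*$. Otherwise every entry below $b(u/8)/2$ on the negative list comes from $E_3$, including the unresolved ones. So (8) holds.

*Phase 2 gives valid cost bounds.* Write $u=v_k/8$, and let $a$ be the true cost of $T_k$. Its length lies in $[0,\bar t]$. Chernoff bounds give
$$a\le\hat c_k\le5\max\{a,u\bar t\}$$
except with probability $2e^{-n_0u/8}$. The left inequality is automatic if $a\le u\bar t$.

So with probability at least $0.95$, all $c_k$ are valid cost bounds. By Lemma 7 and monotonicity of $\Gamma$, they also satisfy $c_k\lesssim\ell\,\Gamma(v_k/8)$. By (11), this phase uses $\lesssim n_0\sum_k\ell\,\Gamma(v_k/8)\lesssim\ell K$ expected rollouts.

*Success.* By D.2, Phase 3 uses $\lesssim\Lambda\ell K$ expected rollouts and certifies with probability at least $1-\delta$. For large $A$, Markov's inequality lets each of Phases 2 and 3 exceed its budget with probability at most $0.05$. All failure probabilities together are at most $0.01+5(0.05)+1/16<1/2$. ∎
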